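\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{problem*}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\lp}{\mathrm{LP}}
\newcommand{\tmax}{\tau^{\max}}
\newcommand{\topk}{\mathrm{top}_k}

\title{A Short Analysis of Planning in Monotone\\ Last Switch Dependent Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foussoul, Goyal, Papadigenopoulos and Zeevi gave an efficient planning algorithm for {\em last switch dependent} bandits with monotone payoffs. With $n$ arms, $k$ plays per round and saturation time $\tmax$, it collects a $(1-\epsilon)(1-k^k/(e^k k!))$ fraction of the optimum, up to an additive loss of $\mathcal{O}(n+k\tmax)$. Their analysis passes through submodular functions, their continuous extensions, and the correlation gap of uniform matroids. We prove the same theorem, for the same algorithm, without any of these tools. The main step is to count the arms whose offered payoff exceeds a threshold. This count is a sum of independent Bernoulli variables, and the constant comes out of one telescoping sum. The proof is self-contained, and it reduces the additive loss to $\min\{n+k,\,k\tmax\}$.
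\end{abstract}

\section{Introduction}

In many sequential decision problems, using an action changes what that action will be worth later. {\em Restless bandits} \cite{Whi88} describe such effects in great generality, but they are intractable even when the model is known \cite{PT99}. This has led to the study of more structured classes. A central one is that of {\em recharging bandits} \cite{KI18}, in which an arm becomes more valuable the longer it is left alone.

\paragraph{Last switch dependent bandits.}
Laforgue, Clerici, Cesa-Bianchi and Gilad-Bachrach \cite{LCCG22} proposed a model in which an arm can also wear out under uninterrupted use. Foussoul, Goyal, Papadigenopoulos and Zeevi \cite{FGPZ23} studied its monotone version.

\begin{problem*}[Monotone Last Switch Dependent Bandits ($k$-MLSD)]
A planner plays at most $k$ out of $n$ arms in every round. An arm is in state $+j$ after $j$ consecutive idle rounds, and in state $-j$ after $j$ consecutive plays. A play earns a known non-decreasing function of the arm's state. The planner wants a large total payoff over $T$ rounds and is not told $T$.
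\end{problem*}

The main theorem of \cite{FGPZ23} states that an LP rounding algorithm has long-run approximation ratio $(1-\epsilon)\gamma_k$, where
\[
\gamma_k = 1-\frac{k^k}{e^k\,k!}.
\]
Its proof, the only one we know of, uses seven lemmas established in that paper together with a correlation gap theorem of Yan \cite{Yan11}.

\paragraph{Summary of contributions.}
We give a shorter and more elementary proof of this theorem (Theorem~\ref{thm:main}). It invokes no result of \cite{FGPZ23} or \cite{Yan11}; in particular, the constant $\gamma_k$ is derived from scratch. As a by-product, the additive loss $\mathcal{O}(n+k\tmax)$ becomes $\min\{n+k,\,k\tmax\}$.

The relaxation, the algorithm, and the plan of comparing actual states with virtual ones all belong to \cite{FGPZ23}. The probabilistic tools we use are classical. Our contribution is the shorter route through the analysis. Appendix~\ref{apx:related} gives the origin of each ingredient.

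\subsection{Technical Challenges and Roadmap}

\paragraph{One monotonicity principle.}
The analysis needs to know twice that skipping a play cannot hurt later plays: once when an optimal schedule is trimmed to fit the LP, and once when the algorithm drops arms to respect the budget. In Section~\ref{sec:prelim} we write the dynamics as two monotone maps, which makes this immediate. In Section~\ref{sec:lp} we trim the schedule by cancelling one residue class of rounds, so that no charging argument is needed. In Section~\ref{sec:planning} we compare actual and virtual states starting from an arm's first play, which removes the case analysis over initial offsets.

\paragraph{Collisions via threshold counts.}
The main difficulty is that more than $k$ arms may ask to be played in one round, each offering a random payoff. The correlation gap theorem concerns elements with fixed weights. To apply it, \cite{FGPZ23} splits every arm into (arm, interval, state) triples. The triples are dependent, so independence must be restored by a comparison theorem for submodular functions. The resulting bound involves a concave closure, which must then be related to the LP by a polyhedral decomposition.

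We do not split the arms. Once a threshold is fixed, each arm's offer either exceeds it or does not, independently of the other arms. In Section~\ref{sec:planning} we bound the expected amount by which the number of such arms exceeds $k$, and we integrate over the threshold. This compares the algorithm directly with the LP value. It replaces Lemmas 4.5--4.8 and C.1 of \cite{FGPZ23}, including the imported correlation gap theorem.

\medskip
Appendices~\ref{apx:lp} and~\ref{apx:analysis} contain all deferred proofs.

\section{Problem Definition and Notation}\label{sec:prelim}

The arms are $[n]=\{1,\dots,n\}$, and $1\le k<n$. At the start of round $t$, arm $i$ has a state $\tau_i(t)\in\mathbb{Z}\setminus\{0\}$. A {\em schedule} is a sequence $A_1,\dots,A_T$ of sets of at most $k$ arms, and its payoff is $\sum_{t=1}^T\sum_{i\in A_t}p_i(\tau_i(t))$. Let $\opt(T)$ be the largest payoff of a schedule. Realized payoffs may be random with means $p_i(\cdot)$, but they do not influence the transitions. Hence the expected payoff of any policy is an average of payoffs of schedules, and $\opt(T)$ is also the optimal expected payoff.

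\paragraph{Payoff functions.}
Each $p_i:\mathbb{Z}\setminus\{0\}\to[0,1]$ is non-decreasing, and $p_i(\tau)=p_i(\tmax)$ for all $\tau\ge\tmax$, where $\tmax\ge1$ is a known integer. (Saturation at negative states is also assumed in \cite{FGPZ23}. It plays no role here.)

\paragraph{State transitions.}
Every arm starts at $\tau_i(1)=1$. A play, written $\bullet$, and a non-play, written $\bot$, move the state $\tau$ to
\[
\delta_\bullet(\tau)=\min\{\tau,0\}-1
\qquad\text{and}\qquad
\delta_\bot(\tau)=\max\{\tau,0\}+1,
\]
respectively. Both maps are non-decreasing, and $\delta_\bullet<0<\delta_\bot$ everywhere. Induction on the round therefore gives the following.

\begin{lemma}[Skipping Plays]\label{lem:skip}
Let $\tau(t)$ and $\nu(t)$ be the states of two copies of an arm, where the first copy is played only in rounds in which the second is played. If $\tau(s)\ge\nu(s)$, then $\tau(t)\ge\nu(t)$ for all $t\ge s$.
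\end{lemma}

\paragraph{Technical notation.}
We write $z^+=\max\{z,0\}$. For a vector $w\in[0,1]^n$, we let $\topk(w)$ be the sum of its $k$ largest entries.

\section{LP Relaxation and a Shifting Argument}\label{sec:lp}

We recall the relaxation of \cite{FGPZ23}, writing $m$ for the number of plays that is denoted there by $-l$.

\begin{definition}[Recurrent Interval \cite{FGPZ23}]
For integers $u,m\ge1$, the {\em recurrent interval} $I(u,m)$ is the action sequence $\bot^{u-1}\bullet^{m}\bot$. Started at state $1$, it visits the $u+m$ states $1,\dots,u,-1,\dots,-m$ and returns to $1$. Its $m$ {\em playing states} are $u$ and $-1,\dots,-(m-1)$. Its payoff on arm $i$ is thus
\[
q_i(u,m)=p_i(u)+\sum_{j=1}^{m-1}p_i(-j).
\]
\end{definition}

Fix $\epsilon\in(0,1)$ and let $L=\lceil1/\epsilon\rceil$. The relaxation has a variable $x_{i,u,m}$ for each $i\in[n]$, $u\in[\tmax]$ and $m\in[L]$. It stands for the number of copies of $I(u,m)$ that arm $i$ completes per round.
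\begin{align}
\max_{x\ge0}\quad & \sum_{i,u,m}q_i(u,m)\,x_{i,u,m} \tag{LP}\label{lp}\\
\text{s.t.}\quad & \sum_{i,u,m}m\,x_{i,u,m}\le k, \tag{C.1}\label{lp:budget}\\
& \sum_{u,m}(u+m)\,x_{i,u,m}\le1\qquad\text{for all } i\in[n]. \tag{C.2}\label{lp:time}
\end{align}
Let $\lp^*$ be its optimal value.

\begin{lemma}\label{lem:lp}
For every $T\ge1$, we have $T\cdot\lp^*\ge(1-\epsilon)\,\opt(T)-k$.
\end{lemma}

\section{The Planning Algorithm and Its Analysis}\label{sec:planning}

\subsection{Description of the Algorithm and Main Result}

Algorithm~\ref{algo} is Algorithm 1 of \cite{FGPZ23} in our notation. Each arm may receive a {\em virtual copy}, which repeats one recurrent interval forever, whatever happens to the actual arm. The sampling step is well defined by \eqref{lp:time}. The LP has $n\tmax L$ variables, so the algorithm runs in time polynomial in $n$, $\tmax$ and $1/\epsilon$. It does not use $T$.

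\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The planning algorithm of \cite{FGPZ23}.}\label{algo}
Let $x^*$ be an optimal solution of \eqref{lp}.\;
\For{each arm $i$, independently}{
Draw $I(u,m)$ with probability $(u+m)\,x^*_{i,u,m}$, and no interval with the remaining probability.\;
If an interval was drawn, start a virtual copy of $i$ at a uniformly random state of that interval, and let it cycle through the interval. Call its state in round $t$ the {\em virtual state} $\nu_i(t)$.\;
}
\For{$t=1,2,\dots$}{
Let $C_t$, the set of {\em candidates}, consist of the arms whose virtual copy is played in round $t$.\;
Play a set $A_t\subseteq C_t$ with $|A_t|\le k$ that maximizes $\sum_{i\in A_t}p_i(\nu_i(t))$, breaking ties arbitrarily.\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $k$-MLSD instance, every $\epsilon\in(0,1)$ and every $T\ge1$, Algorithm~\ref{algo} earns in expectation at least
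\[
(1-\epsilon)\left(1-\frac{k^k}{e^k\,k!}\right)\opt(T)-\min\{n+k,\;k\tmax\}
\]
during the first $T$ rounds.
\end{theorem}

The additive term is at most $k\tmax$, so this contains Theorem 4.1 of \cite{FGPZ23}.

\subsection{Analysis of the Approximation Guarantee}

Define the {\em offer} of arm $i$ in round $t$ to be $W_i(t)=p_i(\nu_i(t))$ if $i\in C_t$, and $W_i(t)=0$ otherwise. By the choice of $A_t$, the offers of the played arms add up to $\topk(W(t))$.

\paragraph{Reduction to offers.}
An arm is played only when its virtual copy is. By Lemma~\ref{lem:skip}, it turns out that only the first play of an arm can earn less than its offer.

\begin{lemma}\label{lem:offers}
For every outcome of the random draws,
\[
\sum_{t=1}^T\sum_{i\in A_t}p_i(\tau_i(t))\;\ge\;\sum_{t=1}^T\topk(W(t))-\min\{n,\;k(\tmax-1)\}.
\]
\end{lemma}

\paragraph{The offers and their distribution.}
Fix a round $t$. The offers $W_1(t),\dots,W_n(t)$ are independent, because each depends only on the draws of its own arm. A uniform position on a cycle stays uniform as it advances. So, for each state of $I(u,m)$, the probability that arm $i$ draws $I(u,m)$ and that $\nu_i(t)$ equals this state is exactly $x^*_{i,u,m}$. Summing over the $m$ playing states and using \eqref{lp:budget}, we get
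\begin{equation}\label{eq:marginals}
\sum_i\Prob(W_i(t)>0)\le\sum_{i,u,m}m\,x^*_{i,u,m}\le k,
\qquad
\sum_i\E[W_i(t)]=\sum_{i,u,m}q_i(u,m)\,x^*_{i,u,m}=\lp^*.
\end{equation}

\paragraph{Reaching the LP value via threshold counts.}
By \eqref{eq:marginals}, all the offers together are worth $\lp^*$ per round. It remains to see how much is lost by accepting only the best $k$.

\begin{lemma}\label{lem:top}
Let $W_1,\dots,W_n$ be independent random variables in $[0,1]$ with $\sum_i\Prob(W_i>0)\le k$. Then
\[
\E[\topk(W)]\ge\gamma_k\sum_i\E[W_i].
\]
\end{lemma}

Theorem~\ref{thm:main} follows by chaining Lemmas~\ref{lem:offers}, \ref{lem:top} and~\ref{lem:lp} (see Appendix~\ref{apx:analysis}).

\section*{Conclusion and Further Directions}

The planning guarantee of \cite{FGPZ23} rests on two facts: skipping a play never lowers a later state, and the best $k$ of the independent offers retain a $\gamma_k$ fraction of their expected total. The factor $\gamma_k$ cannot be raised for this algorithm \cite[Appendix E.1]{FGPZ23}, so it is natural to ask what can be gained by coordinating the offsets of different arms. Since Lemma~\ref{lem:top} makes no reference to the dynamics, the same analysis may also be useful for other restless models that satisfy an analogue of Lemma~\ref{lem:skip}.

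\appendix

\section{Background and Related Work}\label{apx:related}

For recharging bandits, Kleinberg and Immorlica \cite{KI18} gave an approximation scheme under a concavity assumption. Without concavity, Simchi-Levi, Zheng and Zhu \cite{SZZ21} obtained a constant ratio, and Papadigenopoulos, Caramanis and Shakkottai \cite{PCS22} reached $\gamma_k$ using random offsets and the correlation gap. Foussoul et al.\ \cite{FGPZ23}, the work closest to ours, extended that approach to $k$-MLSD. They also treat a learning version, which we do not revisit. Independently simulated virtual arms appear as well in the work of Hong, Xie, Chen and Wang \cite{HXCW23} on restless bandits.

Lemma~\ref{lem:lp} corresponds to Lemmas 3.4 and 3.5 of \cite{FGPZ23}, and it counts intervals in the same way. Discarding the cheapest residue class is the shifting technique of Baker \cite{Bak94} and of Hochbaum and Maass \cite{HM85}. Lemma~\ref{lem:offers} takes the place of Lemma 4.3 of \cite{FGPZ23}. The idea of paying about one unit per arm for a change of initial state occurs in \cite[Appendix A.5]{LCCG22}.

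The inequality in Lemma~\ref{lem:top} is not new. It is a form of the correlation gap bound for uniform matroids \cite{Yan11}; see \cite{KS21} for the related contention resolution scheme. Yan's proof averages the marginals until they are equal, optimizes over their sum, and takes a binomial limit. It then handles fixed weights by a decomposition into level sets \cite[Lemma 4.4]{Yan11}, which we apply directly to the random offers. The comparison of Bernoulli sums with Poisson variables is a standard instance of the convex order \cite[Section 3.A]{SS07}. Barman, Fawzi, Ghoshal and G\"urp{\i}nar \cite{BFGG19} used it, along with a telescoping sum, to obtain $\gamma_k$ for multi-coverage after a reduction to binomial variables. Replacing the summands one at a time, as is also done in \cite[Lemma A.1]{Pre26}, makes that reduction unnecessary. Our telescoping estimate covers all means $\mu\le k$ at once.

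\section{LP Relaxation and a Shifting Argument: Omitted Proofs}\label{apx:lp}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Take an optimal schedule and group its rounds by their residue modulo $L+1$. Some class earns at most $\opt(T)/(L+1)\le\epsilon\,\opt(T)$. Cancel all plays in that class and in round $T$. By Lemma~\ref{lem:skip}, every remaining play earns at least as much as before, so the new schedule has payoff
\[
V\ge(1-\epsilon)\,\opt(T)-k.
\]

The action sequence of each arm now ends with $\bot$ and has at most $L$ consecutive plays. Cut it after every occurrence of $\bullet\bot$. Apart from a final string of non-plays, the pieces are intervals $I(u,m)$ with $m\le L$, each started at state $1$. Let $T x_{i,u,m}$ be the number of pieces $I(u,m)$ of arm $i$, where a piece with $u>\tmax$ is counted as $I(\tmax,m)$. This convention preserves the payoff and the number of plays of a piece, and only reduces its length.

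There are at most $kT$ plays in all, so $x$ satisfies \eqref{lp:budget}. The pieces of one arm have total length at most $T$, so $x$ satisfies \eqref{lp:time}. The objective value of $x$ is $V/T$, and hence $T\cdot\lp^*\ge V$.
\end{proof}

\section{Analysis of the Approximation Guarantee: Omitted Proofs}\label{apx:analysis}

\begin{proof}[Proof of Lemma~\ref{lem:offers}]
Suppose that arm $i$ is first played in round $s$, so that $\tau_i(s)=s$. Its virtual copy is also played in that round, which gives $\tau_i(s+1)=-1\ge\nu_i(s+1)$. By Lemma~\ref{lem:skip}, every later play of $i$ earns at least its offer. So does the first play if $s\ge\tmax$, because $\nu_i(s)\le\tmax$.

Thus only first plays made before round $\tmax$ can fall short of their offers. There are at most $\min\{n,\,k(\tmax-1)\}$ such plays, and each falls short by at most $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
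For $\theta\in[0,1]$, let $N_\theta$ be the number of indices $i$ with $W_i>\theta$. Exactly $\min\{N_\theta,k\}$ of the $k$ largest entries exceed $\theta$, so
\[
\sum_iW_i=\int_0^1N_\theta\,d\theta
\qquad\text{and}\qquad
\sum_iW_i-\topk(W)=\int_0^1(N_\theta-k)^+\,d\theta .
\]
It therefore suffices to prove $\E[(N_\theta-k)^+]\le(1-\gamma_k)\,\mu$ for each fixed $\theta$, where $\mu=\E[N_\theta]$. By hypothesis, $N_\theta$ is a sum of independent Bernoulli variables and $\mu\le k$.

For all integers $S,X\ge0$,
\[
(S+X-k)^+\ge(S-k)^++X\cdot\mathbf{1}\{S\ge k\},
\qquad\text{with equality if } X\in\{0,1\}.
\]
Let $X$ be one summand and $S$ the sum of the others. By independence, the expectation of the right side depends on $X$ only through its mean. Hence replacing a Bernoulli summand by an independent Poisson variable with the same mean cannot decrease $\E[(S+X-k)^+]$.

Replace all the summands in turn. Their sum becomes Poisson with mean $\mu$, and its probabilities $\pi_j=e^{-\mu}\mu^j/j!$ satisfy $j\pi_j=\mu\pi_{j-1}$. Since $\mu\le k$,
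\[
\E[(N_\theta-k)^+]\le\sum_{j>k}(j-k)\,\pi_j\le\sum_{j>k}(j-\mu)\,\pi_j=\mu\sum_{j>k}(\pi_{j-1}-\pi_j)=\mu\,\pi_k .
\]
Finally, $e^{-\mu}\mu^k$ is largest at $\mu=k$, so $\pi_k\le k^k/(e^k k!)=1-\gamma_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every round $t$, the offers are independent and satisfy \eqref{eq:marginals}, so Lemma~\ref{lem:top} gives $\E[\topk(W(t))]\ge\gamma_k\,\lp^*$. By Lemma~\ref{lem:offers}, then Lemma~\ref{lem:lp} and $\gamma_k\le1$, the expected payoff of the algorithm is at least
\begin{align*}
\gamma_k\,T\cdot\lp^*-\min\{n,\,k(\tmax-1)\}
&\ge(1-\epsilon)\,\gamma_k\,\opt(T)-k-\min\{n,\,k(\tmax-1)\}\\
&=(1-\epsilon)\,\gamma_k\,\opt(T)-\min\{n+k,\,k\tmax\}.\qedhere
\end{align*}
\end{proof}

\end{document}
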